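\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{Worst-Case Maximal Inequalities after Deleting Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Em}{\mathcal E^{[m]}}
\newcommand{\Rm}{\mathcal R^{[m]}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}
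\maketitle

\begin{abstract}
This paper determines the worst-case expected top-$k$ Euclidean norm of an average of $n$ independent centered random vectors in $\R^p$ after at most $m$ of them, chosen optimally, have been deleted. Under a coordinatewise variance bound and a $q$th moment bound on the envelope, the value is found up to universal constants, with no side conditions. The heavy-tail term is unaffected by the first few deletions, then decays like $m^{-1/q}$, and finally saturates at a rate with exponent $q/(q+2)$. In the Gaussian term, $\log(2p/k)$ gives way to a logarithm of the kind found in Spencer's discrepancy theorem. Under a variance bound alone, deletion lowers the sup-norm rate from $\sqrt{p/n}$ to at best $p^{1/4}/\sqrt n$. Arbitrary real weights do no better in order than deleting up to half of the sample.
\end{abstract}

\section{Introduction}
The expected maximum of many sample averages controls the error of a wide range of high-dimensional procedures. When the summands have few moments, bounds on this expectation contain a Gaussian term, driven by the coordinatewise variance, and a heavy-tail term, driven by the envelope $\max_j|X_i(j)|$. \citet{BK} posed the problem of finding the worst case under constraints on these two quantities and proved upper bounds. \citet{Chang} sharpened them, gave matching lower bounds under a side condition, and extended both to the top-$k$ Euclidean norm
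\[
\|x\|_{(k),2}=\max_{|J|\le k}\Big(\sum_{j\in J}x(j)^2\Big)^{1/2},\qquad x\in\R^p .
\]

In the construction that produces the heavy-tail term in \citet{Chang}, only $O(\log p)$ observations are nonzero on average. Deleting them makes the sample average vanish. This suggests asking how many observations are really responsible for the worst case. We therefore study
\begin{equation}\label{eq:object}
\Eb\min_{I\subseteq[n],\,|I|\le m}\bigg\|\frac1{n-|I|}\sum_{i\notin I}X_i\bigg\|_{(k),2}.
\end{equation}
Since $I$ may depend on the data and on the true mean, \eqref{eq:object} is a lower bound on the error of every rule that discards at most $m$ observations and averages the rest.

Deletion can remove large observations, at the price of a bias. It can also remove ordinary observations, chosen so as to cancel the largest coordinates of the sum. The results below measure both effects and show that together they account for the whole worst-case gain.

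\section{Finite-moment envelope classes}\label{sec:moment}
Throughout, $n\ge2$, $p\ge1$, $k\in[p]$ and $1\le m\le n/2$ are integers, $2\le q<\infty$, and $0<\sigma\le B$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only; in particular, they are uniform in $q$. Following \citet{Chang}, write $\Pc_{n,p}(q,\sigma,B)$ for the joint laws of independent centered $X_1,\dots,X_n\in\R^p$ with
\begin{equation}\label{eq:class}
\max_{j\le p}\frac1n\sum_{i=1}^n\Eb X_i(j)^2\le\sigma^2,\qquad
\frac1n\sum_{i=1}^n\Eb\|X_i\|_\infty^q\le B^q .
\end{equation}
The second condition implies the first with $B$ in place of $\sigma$, so nothing is lost by taking $\sigma\le B$. Let $\Em=\Em_{n,p,k,q}(\sigma,B)$ be the supremum of \eqref{eq:object} over this class.

The lower bounds hold for iid samples and for a larger family of averages. If $m<n/4$, let $\Wc_m$ be the set of $w\in\R^n$ with $\sum_iw_i=1$ and $\max_iw_i\le1/(n-m)$. If $m\ge n/4$, let $\Wc_m$ be the set of \emph{all} $w\in\R^n$ with $\sum_iw_i=1$. Put
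\[
\Rm=\Rm_{n,p,k,q}(\sigma,B):=\sup_{P\in\Pc_{1,p}(q,\sigma,B)}\Eb_{P^{\otimes n}}\inf_{w\in\Wc_m}\Big\|\sum_{i=1}^nw_iX_i\Big\|_{(k),2}\le\Em .
\]

To describe the rate, set
\[
\gamma=\frac12-\frac1q,\qquad L=\log\frac{2p}k,\qquad\Lambda=\frac{B^2}{\sigma^2}\Big(\frac Ln\Big)^{2\gamma}.
\]
The parameter $\Lambda$, called $\Lambda_q(k)$ by \citet{Chang}, separates the Gaussian regime $\Lambda\le e$ from the heavy-tail regime $\Lambda>e$. For the first regime, let $\ell_m=L$ if $q=2$, and otherwise
\[
D=\frac{m^2}n\Big(\frac\sigma B\Big)^{1/\gamma},\qquad
\ell_m=\min\Big\{1,\frac pD\Big\}^{2\gamma}\min\Big\{L,\ \frac1{2\gamma}+\log_+\frac pD\Big\}.
\]
For the second, let $t_*=\min\{n,1+L/\log\Lambda\}$, $k_m=k\vee(m\wedge\sqrt p)$, and
\[
\Theta_m(t)=\max\bigg\{\frac{Bt}n\Big(\frac n{m\vee t}\Big)^{1/q},\ \sigma\Big(\frac{Bt}{\sigma n}\Big)^{q/(q+2)}\bigg\}.
\]
The rate is
\begin{equation}\label{eq:rate}
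\rho_m=\begin{cases}
\sigma\min\big\{1,\sqrt{\ell_m/n}\big\},&\Lambda\le e,\\[4pt]
\min\big\{\Theta_m(t_*),\ \sigma\sqrt{p/(nk_m)}\big\},&\Lambda>e.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
For all parameters as above, $\Em\lesssim\sqrt k\,\rho_m$.
\end{theorem}

\begin{remark}[Comparison with Corollary 2.7 of \citet{Chang}]
Without deletion, the worst case has order $\sqrt k\min\{B,\sigma\sqrt{L/n}\}$ if $\Lambda\le e$, and order $\sqrt kB(t_*/n)^{1-1/q}$ if $1<\log\Lambda\le L$. To compare with the latter, write
\[
\Theta_m(t_*)=\frac{Bt_*}n\bigg(\frac n{(m\vee t_*)\wedge m_*}\bigg)^{1/q},
\qquad m_*=n\Big(\frac{Bt_*}{\sigma n}\Big)^{2q/(q+2)}\ge t_* .
\]
This equals $B(t_*/n)^{1-1/q}$ for $m\le t_*$. It is smaller by the factor $(t_*/m)^{1/q}$ for $t_*\le m\le m_*$, and is constant afterwards. For $q=2$ and $m\ge m_*$, the term $B\sqrt{t_*/n}$ becomes $\sqrt{\sigma B}\sqrt{t_*/n}$. In the Gaussian regime, $\ell_m=L$ as long as $m\le\sqrt n$. For fixed $q>2$ and larger $m$, the logarithm $L$ is in effect replaced by $\log(2p/(k\vee D))$. Once $D$ exceeds $p$, the gain is polynomial.
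\end{remark}

The Gaussian regime rests on the following inequality, which does not refer to the class \eqref{eq:class}. For $x=(x_1,\dots,x_n)\in(\R^p)^n$, write $\mathsf M_r(x)=\max_{j\le p}(\sum_i|x_i(j)|^r)^{1/r}$.

\begin{proposition}\label{prop:deletion}
Let $X_1,\dots,X_n\in\R^p$ be independent and centered, let $2<r<\infty$, and put $\alpha=1/2-1/r$. Then
\[
\Eb\min_{|I|\le m}\Big\|\sum_{i\notin I}X_i\Big\|_{(k),2}
\lesssim\sqrt{k\min\{L,1/\alpha\}}\,\Big(\frac{pn^2}{m^2}\Big)^{\alpha}\,\Eb\,\mathsf M_r(X).
\]
\end{proposition}

\begin{remark}[Comparison with discrepancy and convex hull bounds]
Take $k=1$, $\sigma=B=1$, $q=4$, $L\le n$ and $p\ge m^2/n$. Then $\rho_m\asymp\min\{1,\sqrt{\log(2pn/m^2)/n}\}$. For $m\asymp n$ this is the rate in the theorem of \citet{Spencer}. It is also the rate in the approximate Carath\'eodory theorem of \citet{RR}, where the vectors are bounded and may be selected freely from the support. Here they are unbounded and must form most of a given random sample.

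\citet{Hayakawa} shows that the convex hull of an iid sample with $\|X\|_2\le M$ comes within $O(Mp/n)$ of the mean with high probability. If $\|X\|_\infty\le B$, this gives $Bp^{3/2}/n$, whereas Theorem~\ref{thm:upper} with $k=p$, $m=\lfloor n/2\rfloor$ and $q\to\infty$ gives $Bp/n$ in expectation. Thinning a random sample to lower its discrepancy with respect to boxes is studied by \citet{DFGR}, \citet{SV} and \citet{EJJ}. We know of no earlier characterization of \eqref{eq:object} under variance and envelope constraints.
\end{remark}

\begin{theorem}\label{thm:lower}
For all parameters as above, $\Rm\gtrsim\sqrt k\,\rho_m$.
\end{theorem}

Two finitely supported laws give the lower bound. In the Gaussian regime, the atoms come from an embedding of the type introduced by \citet{Kashin}, and the error is caused by atoms that the sample contains too rarely. In the heavy-tail regime, the coordinates are indexed by the subsets of a given size of a set of large atoms. A further $k$ coordinates record whether an observation is large, so that deleting all large observations creates a bias. Appendix~\ref{app:moment} contains both constructions. Together, the two theorems give the characterization.

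\begin{corollary}\label{cor:main}
For all $n\ge2$, $p\ge1$, $k\in[p]$, $1\le m\le n/2$, $2\le q<\infty$ and $0<\sigma\le B$,
\[
\Em_{n,p,k,q}(\sigma,B)\asymp\Rm_{n,p,k,q}(\sigma,B)\asymp\sqrt k\,\rho_m .
\]
\end{corollary}

For $m=\lfloor n/2\rfloor$, the quantity $\Rm$ is the worst-case expected distance from the mean to the affine hull of the sample. Hence neither a larger deletion budget nor signed weights can improve the order.

\section{Marginal variance classes}\label{sec:variance}
Let $\Em_{n,p,k}(\sigma)$ and $\Rm_{n,p,k}(\sigma)$ be defined as above, with only the first constraint in \eqref{eq:class}.

\begin{corollary}\label{cor:variance}
For all $n\ge2$, $p\ge1$, $k\in[p]$, $1\le m\le n/2$ and $\sigma>0$,
\[
\Em_{n,p,k}(\sigma)\asymp\Rm_{n,p,k}(\sigma)\asymp\sigma\sqrt{\frac pn\cdot\frac k{k\vee(m\wedge\sqrt p)}}\,.
\]
\end{corollary}

For $k=1$ the value falls like $m^{-1/2}$ from $\sigma\sqrt{p/n}$, and stops at $\sigma p^{1/4}/\sqrt n$ if $m$ reaches $\sqrt p$. For $k\ge\sqrt p$, deletion gains nothing.

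\begin{remark}
Without deletion, \citet{Chang} reduces the problem with parameters $(p,k)$ to $\sqrt k$ times the problem with parameters $(\lceil p/k\rceil,1)$. This reduction fails here. For $k=m=\sqrt p$ it would predict $\sigma p^{3/8}/\sqrt n$, while the true order is $\sigma\sqrt{p/n}$.
\end{remark}

\section{Mean estimation by subsample averages}\label{sec:estimation}
Suppose that $Z_i=\mu+X_i$ is observed, where $\mu\in\R^p$ is unknown and the $X_i$ are iid with an unknown law in $\Pc_{1,p}(q,\sigma,B)$. An \emph{$m$-deletion estimator} discards at most $m$ of the $Z_i$, chosen from the data alone, and averages the others.

\begin{corollary}\label{cor:estimation}
Suppose that $\Lambda>e$ and $n\ge L\vee3$. The minimax risk of $m$-deletion estimators under the loss $\|\hat\mu-\mu\|_{(k),2}$ has order $\sqrt k\,\rho_m$. Moreover, with $\Xi=\min\{\Lambda,p/k\}$,
\[
\Xi^{1/6}\lesssim\frac{\rho_m}{\sigma\sqrt{L/n}}\lesssim\Xi^{1/2}.
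\]
\end{corollary}

Thus the Gaussian rate $\sigma\sqrt{kL/n}$ is attained exactly when $\Xi$ is bounded, whatever the value of $m$. The coordinatewise median-of-means estimator attains that rate throughout the range of the corollary. The lower bound for $m=\lfloor n/2\rfloor$ applies to every estimator with values in the affine hull of the data. This includes every estimator that is equivariant under Euclidean isometries, because reflection in the affine hull fixes the data.

\begin{remark}
\citet[Example 1]{DKLP} work with the same norm. They show that a law supported on the coordinate axes may have no subsample with a controlled second moment matrix, and for that reason they truncate coordinatewise. The corollaries above give the exact size of the corresponding obstruction for the subsample mean.
\end{remark}

\appendix
\section{Proofs}
In the appendices, $\|\cdot\|$ stands for $\|\cdot\|_{(k),2}$ and $M_i=\|X_i\|_\infty$. We often use the following fact: if some set of at least $k'$ coordinates of $x$ has average at least $c\ge0$, where $k'\le k$, then $\|x\|\ge c\sqrt{k'}$.

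\subsection{Proofs for Section~\ref{sec:moment}}\label{app:moment}
The function $\Theta_m(t)$ is increasing, $\Theta_m(t)/t$ is nonincreasing, and $\Theta_m(n)=B$. With $\Lambda_t=(B/\sigma)^2(t/n)^{2\gamma}=\Lambda(t/L)^{2\gamma}$, direct substitution gives
\begin{equation}\label{eq:theta}
\frac{n\Theta_m(t)^2}{\sigma^2t}=\max\Big\{\Lambda_t\Big(\frac t{m\vee t}\Big)^{2/q},\ \Lambda_t^{q/(q+2)}\Big\}.
\end{equation}
If $\Lambda>e$ and $t\ge L/\log\Lambda$, then $\sqrt\Lambda\,t/L\ge1$, and therefore
\begin{equation}\label{eq:theta2}
\Lambda_t^{q/(q+2)}=\frac Lt\Big(\frac{\sqrt\Lambda\,t}L\Big)^{2q/(q+2)}\ge\sqrt\Lambda .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:deletion}]
Let $\beta_i$ be iid Bernoulli variables with mean $m/(2n)$, independent of $X$. The pairs $((1-\beta_i/2)X_i,\beta_i)$ satisfy the hypothesis of Lemma~\ref{lem:correction} with $\delta=m/(4n)$. Let $z$ attain the minimum in that lemma and put $w_i=(1+z_i)(1-\beta_i/2)$. Then $w\in[0,1]^n$, $w_i=1$ whenever $\beta_i=0$, and $\Eb\|\sum_iw_iX_i\|$ obeys the asserted bound.

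Lemma~\ref{lem:rounding} rounds $w$ to the indicator of a set $[n]\setminus I$ with $I\subseteq\{i:\beta_i=1\}$, and the expected rounding error obeys the same bound. The event $\{\sum_i\beta_i\le m\}$ is independent of $X$ and has probability at least $1/2$. Restricting to it costs a factor of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Taking $I=\varnothing$ gives
\begin{equation}\label{eq:trivial}
\Em\le\min\{\sqrt kB,\ \sigma\sqrt{p/n}\}.
\end{equation}

\emph{The case $\Lambda>e$.} Write $t=t_*$ and $\Theta=\Theta_m(t)$. We first show that $\Em\lesssim\sqrt k\,\Theta$. If $t=n$, this follows from \eqref{eq:trivial}. Otherwise $t=1+L/\log\Lambda$, and we apply Lemma~\ref{lem:truncation} with $\tau=2n\Theta/t$ and $s=L/(4t)$. Its four terms are bounded as follows.

With $x=Bt/(\sigma n)$ we have $\tau\ge Bx^{-2/(q+2)}$, so the first term is at most $\sigma x^{q/(q+2)}\le\Theta$. The second equals $16\Theta$. Since $se^s\le e^{2s}\le\sqrt\Lambda$, \eqref{eq:theta} and \eqref{eq:theta2} bound the third by $\Theta/8$. Finally, $\tau\ge2B(n/(m\vee t))^{1/q}$ gives $\nu\le(m\vee t)/4$. Hence $\bar\nu\le t$, and the fourth term is at most $2\Theta$.

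The variance constraint alone places the law in $\Pc_{n,p}(2,\sigma,\sigma\sqrt{3p})$. That class has $\Lambda=3p$ and $t_*\le2$, so the bound just proved gives
\[
\Em\lesssim\sqrt k\,\sigma\max\big\{\sqrt{p/(nm)},\ p^{1/4}/\sqrt n\big\}.
\]
Together with \eqref{eq:trivial}, this yields $\Em\lesssim\sqrt k\,\sigma\sqrt{p/(nk_m)}$.

\emph{The case $\Lambda\le e$.} If $\ell_m>n$, then $L>n$, so $B\le\sqrt e\,\sigma$ and \eqref{eq:trivial} suffices. It remains to prove $\Em\lesssim\sigma\sqrt{k\ell_m/n}$. Lemma~\ref{lem:truncation} with $\tau=\sigma\sqrt{en/L}$ and $s=1$ has $\nu\le L$. It recovers the bound of \citet{Chang},
\begin{equation}\label{eq:plain}
\Em\lesssim\sigma\sqrt{kL/n},
\end{equation}
which settles $q=2$. Let $q>2$. Proposition~\ref{prop:deletion} with $r=q$, and $\Eb\,\mathsf M_q(X)\le n^{1/q}B$, give
\[
\Em\lesssim\sigma\sqrt{k\min\{L,1/\gamma\}/n}\ (p/D)^\gamma .
\]
This proves the claim when $\log(p/D)\le1/(2\gamma)$.

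Suppose now that $\log(p/D)>1/(2\gamma)$. By \eqref{eq:plain}, it is enough to show that
\begin{equation}\label{eq:goal}
\Em\lesssim\sigma\sqrt{k\log(p/D)/n}.
\end{equation}
Put $N=n(\sigma/B)^{1/\gamma}$, so that $D=(m/n)^2N$. If $N<\log p$, then $p\ge2$ and $\log(p/D)\ge\frac12\log p\ge L/4$, so \eqref{eq:plain} applies again.

If $N\ge\log p$, choose $r\in(2,q)$ with $\alpha=1/2-1/r=1/(2\log(p/D))$. Let $\tau=\sigma\sqrt{n/N}$, which satisfies $n(B/\tau)^q=N$. The variables $V_{ij}=|X_i(j)/\tau|^r\one\{M_i\le\tau\}$ lie in $[0,1]$, and $\sum_i\Eb V_{ij}\le n\sigma^2/\tau^2=N$. Since $e^v\le1+(e-1)v$ on $[0,1]$,
\[
\Eb\max_j\sum_iV_{ij}\le\log\sum_j\Eb e^{\sum_iV_{ij}}\le\log p+(e-1)N\le eN .
\]
Also $\sum_i\Eb(M_i/\tau)^r\one\{M_i>\tau\}\le N$. Therefore
\[
\Eb\,\mathsf M_r(X)\le\tau\{(e+1)N\}^{1/r}\le2\sigma\sqrt n\,N^{-\alpha}.
\]
Because $(p/D)^\alpha=\sqrt e$, Proposition~\ref{prop:deletion} now gives \eqref{eq:goal}.
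\end{proof}

The next two propositions contain the constructions for Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:dense}
Let $t,d\ge1$ and $k'\in[k]$ be integers with $T:=td\le n$. If $T=1$ or $2^t\max\{100d,k'\}\le p$, then
\[
\Rm\gtrsim\sqrt{k't/n}\,\min\{\sigma,\ B(nT/m^2)^\gamma\}.
\]
\end{proposition}

\begin{proof}
We first find $x_1,\dots,x_T\in[-1,1]^p$ such that
\begin{equation}\label{eq:embed}
\Big\|\sum_{a=1}^Tu_ax_a\Big\|\ge\frac12\sqrt{\frac{k'}d}\,\|u\|_1\qquad\text{for all }u\in\R^T.
\end{equation}
If $T=1$, take the all-ones vector. Otherwise let $h=\max\{100d,k'\}$, and let $\Gamma$ be an $h\times d$ matrix of independent signs. Khintchine's inequality, symmetrization and the contraction inequality \eqref{eq:contraction} give
\[
\Eb\inf_{\|z\|_2=1}h^{-1}\|\Gamma z\|_1\ge2^{-1/2}-2\sqrt{d/h}>1/2 .
\]
Fix a realization for which the infimum is at least $1/2$. Index the vectors by $(b,c)\in[t]\times[d]$, and index $2^th$ of the coordinates by $(s,l)\in\{-1,1\}^t\times[h]$. Set $x_{(b,c)}(s,l)=s_b\Gamma_{lc}$, and set all other coordinates to zero. Split $u$ into blocks $u^{(1)},\dots,u^{(t)}\in\R^d$. For each $l$, some $s$ makes coordinate $(s,l)$ of $\sum_au_ax_a$ equal to $\sum_b|(\Gamma u^{(b)})_l|$. These $h$ coordinates have average at least $\frac12\sum_b\|u^{(b)}\|_2\ge\|u\|_1/(2\sqrt d)$, which proves \eqref{eq:embed}.

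Put
\[
\lambda=\min\Big\{\frac n{2T},\ \max\Big\{\frac12,\Big(\frac n{16m}\Big)^2\Big\}\Big\},\qquad
\pi=\frac{\lambda T}n,\qquad
A=\frac12\min\{\sigma\pi^{-1/2},B\pi^{-1/q}\},
\]
so that $\lambda\ge1/2$ and $\pi\le1/2$. Let $\xi$ take each value $a\in[T]$ with probability $\lambda/n$, and the value $0$ otherwise. With $x_0=0$, set $X=A(x_\xi-\Eb x_\xi)$. Its variances are at most $A^2\pi$ and its envelope has $L_q$ norm at most $2A\pi^{1/q}$. Its law therefore lies in $\Pc_{1,p}(q,\sigma,B)$. For $w\in\Wc_m$,
\[
\sum_iw_iX_i=A\sum_{a=1}^Tu_ax_a,\qquad u_a=\sum_{i:\,\xi_i=a}w_i-\frac\lambda n .
\]

Let $n_a=|\{i:\xi_i=a\}|$. We claim that $n|u_a|\ge V_a$ for a variable $V_a$ that does not depend on $w$ and satisfies $\Eb V_a\ge\sqrt\lambda/16$. If $\lambda=1/2$, take $V_a=\frac12\one\{n_a=0\}$, whose mean is at least $1/4$.

If $\lambda>1/2$, then $\sqrt\lambda\le n/(16m)$ and $m<n/4$. Thus $w_i\le1/(n-m)$, and we may take $V_a=((1-m/n)\lambda-n_a)_+$. The binomial variable $n_a$ has variance $v\ge\lambda/2\ge1/4$ and fourth central moment at most $3v^2+v\le7v^2$. H\"older's inequality gives
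\[
\Eb(\lambda-n_a)_+=\tfrac12\Eb|n_a-\lambda|\ge\tfrac12\sqrt{v/7}\ge\sqrt\lambda/8 .
\]
Since $\lambda m/n\le\sqrt\lambda/16$, the claim follows.

By \eqref{eq:embed},
\[
\Rm\ge\frac A2\sqrt{\frac{k'}d}\,\frac{T\sqrt\lambda}{16n}
=\frac1{64}\sqrt{\frac{k't}n}\,\min\{\sigma,B\pi^\gamma\}.
\]
It remains to use $\pi\ge\min\{1/2,nT/(256m^2)\}$ and $B\ge\sigma$.
\end{proof}

\begin{proposition}\label{prop:sparse}
Let $t\le n$ and $y\ge t$ be positive integers with $\theta:=\sigma\sqrt{y/n}\le3\Theta_m(t)$. Assume that either
\[
\text{\rm(a)}\quad2k(5y/t)^{2t}\le p,\qquad\text{or}\qquad
\text{\rm(b)}\quad t=1\ \text{ and }\ 144\,y\max\{k,m\wedge y\}\le p .
\]
Then $\Rm\gtrsim\sqrt k\,\theta$.
\end{proposition}

\begin{proof}
Put $M=\min\{y,n,16(m\vee t)\}\ge t$, $\pi=M/n$ and $T=4M\lceil y/t\rceil$. Introduce a coordinate for each $t$-element set $S\subseteq[T]$. Repeat it $k$ times in case (a) and $\lceil k/M\rceil$ times in case (b). This uses at most $p-k$ coordinates. Indeed, $\binom Tt\le(8ey^2/t^2)^t\le(5y/t)^{2t}$ in case (a), and $T\lceil k/M\rceil+k\le9y(k\vee M)$ in case (b).

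For $a\in[T]$, let $x_a(S)=\one\{a\in S\}-t/T$. Suppose that $u\in\R^T$ vanishes outside a set $J$ of size $2M$ and that $W=\sum_au_a\ge0$. At least $k$ coordinates correspond to sets $S\subseteq J$, and the average of $\sum_au_ax_a$ over them is $W(t/(2M)-t/T)$. Hence
\begin{equation}\label{eq:subsets}
\Big\|\sum_au_ax_a\Big\|\ge\sqrt k\,\frac{Wt}{4M}.
\end{equation}

Let $R$ be Bernoulli with mean $\pi$, let $\xi$ be independent of $R$ and uniform on $[T]$, and define the centered vector
\[
X=\frac{n\theta}{24}\Big(\frac{Rx_\xi}t,\ \frac{R-\pi}y\,\one_k,\ 0\Big)\in\R^p .
\]
The variances in the first two blocks are at most $\sigma^2yM/(tT)$ and $\sigma^2M/y$, both of which are at most $\sigma^2$. The envelope has $L_q$ norm at most $n\theta\pi^{1/q}/(12t)$. If the first term in $\Theta_m(t)$ is the larger one, then $M\le16(m\vee t)$ gives $n\theta\pi^{1/q}/t\le12B$. If the second is larger, then $\pi\le(\theta/\sigma)^2$ gives
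\[
n\theta\pi^{1/q}/t\le(n\sigma/t)(\theta/\sigma)^{(q+2)/q}\le9B .
\]
So the law of $X$ lies in $\Pc_{1,p}(q,\sigma,B)$.

Let $K=\sum_iR_i$. Consider the event that $K\le2M$ and, in case $M\ge16$, also $K\ge M/2$. By Markov's and Chebyshev's inequalities it has probability at least $1/4$. On this event, take $w\in\Wc_m$ and put $W=\sum_iw_iR_i$. If $W\ge\pi/4$, then \eqref{eq:subsets} gives $\|\sum_iw_iX_i\|\ge\sqrt k\,\theta/384$.

Suppose instead that $W<\pi/4$. Then $M<n$, since $M=n$ forces $W=1$. Nor can $M$ equal $16(m\vee t)$, because then $m<n/4$ and
\[
W\ge1-\frac{n-K}{n-m}=\frac{K-m}{n-m}\ge\frac\pi4 .
\]
So $M=y$, and the second block gives $\|\sum_iw_iX_i\|\ge\sqrt k\,n\theta(\pi-W)/(24y)\ge\sqrt k\,\theta/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The case $\Lambda\le e$.} Write $\ell_m=G\min\{1,p/D\}^{2\gamma}$, where $G\le L$ is the second factor in the definition of $\ell_m$. The bound in Proposition~\ref{prop:dense} equals $\sigma\sqrt{k't/n}\min\{1,T/D\}^\gamma$. When $q=2$, read $G=L$ and replace all factors involving $D$ by one.

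If $p<10^4$, then $G\lesssim1$, and the choice $T=1$, $k'=k$ suffices. Otherwise take
\[
t=\max\{1,\lfloor(G\wedge n)/4\rfloor\},\qquad k'=\lceil k/6\rceil,\qquad
d=\min\Big\{\Big\lfloor\frac nt\Big\rfloor,\Big\lfloor\frac p{100\cdot2^t}\Big\rfloor\Big\}.
\]
Since $2^t\le3(p/k)^{1/4}$, we have $d\ge1$ and $2^t\max\{100d,k'\}\le p$. For $q>2$, the inequalities
\[
T\gtrsim\min\{n,p2^{-t}\},\qquad D\le n,\qquad2^t\le2e^{1/(2\gamma)}\max\{1,p/D\}
\]
imply $\min\{1,T/D\}^\gamma\gtrsim\min\{1,p/D\}^\gamma$. Consequently,
\[
\Rm\gtrsim\sigma\sqrt{k(G\wedge n)/n}\,\min\{1,p/D\}^\gamma .
\]
If $G\le n$, the right side is $\sigma\sqrt{k\ell_m/n}$. If $G>n$, then $p>e^n/2>n$ and the right side is $\sigma\sqrt k$.

\emph{The case $\Lambda>e$ and $L\ge7\log\Lambda$.} Take $t=\min\{n,\lfloor L/(7\log\Lambda)\rfloor\}$, so that $t_*\le15t$ and $\Lambda_t\le\Lambda$. If $t=n$, then $\Lambda_t\ge1$. Otherwise $\Lambda_t\ge\Lambda t/L\ge\Lambda/(14\log\Lambda)>1/6$. By \eqref{eq:theta}, the number $Y=n\Theta_m(t)^2/\sigma^2$ lies in $[t/6,t\Lambda]$.

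Let $y=\max\{t,\lfloor Y\rfloor\}$. Then $Y/2\le y\le6Y$, and
\[
4(5y/t)^{2t}\le4(5\Lambda)^{2t}\le\Lambda^{7t}\le2p/k .
\]
Proposition~\ref{prop:sparse}(a) gives $\Rm\gtrsim\sqrt k\,\Theta_m(t)\ge\sqrt k\,\Theta_m(t_*)/15$.

\emph{The case $\Lambda>e$ and $L<7\log\Lambda$.} Now $t_*\le8$, so $\rho_m\le8\sigma\sqrt{Y/n}$, where
\[
Y=\min\{n\Theta_m(1)^2/\sigma^2,\ p/k_m\}.
\]
If $Y<144$, use Proposition~\ref{prop:dense} with $T=1$ and $k'=k$. Since $m\le n$ and
\[
(B/\sigma)^2n^{-2\gamma}=\Lambda L^{-2\gamma}\ge\Lambda/(7\log\Lambda)\ge1/3,
\]
it gives $\Rm\gtrsim\sigma\sqrt{k/n}$, which suffices. If $Y\ge144$, take $t=1$ and $y=\lfloor Y/144\rfloor$. Then $144yk\le p$, and either $144ym\le p$ or $144y\le\sqrt p$. So Proposition~\ref{prop:sparse}(b) applies and gives $\Rm\gtrsim\sigma\sqrt{kY/n}$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:variance} and \ref{sec:estimation}}

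\begin{proof}[Proof of Corollary~\ref{cor:variance}]
The variance class equals $\Pc_{n,p}(2,\sigma,B)$ for every $B\ge\sigma\sqrt p$. For large $B$ we have $\Lambda>e$, and the minimum in \eqref{eq:rate} is attained by its second term. Apply Corollary~\ref{cor:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimation}]
Since $n\ge L$, we have $t_*\ge L/\log\Lambda$. By \eqref{eq:theta}, \eqref{eq:theta2} and $p/k_m\ge\sqrt{p/k}$,
\[
\frac{n\rho_m^2}{\sigma^2L}\ge\min\Big\{\frac{\sqrt\Lambda}{\log\Lambda},\ \frac{\sqrt{p/k}}L\Big\}\gtrsim\Xi^{1/3}.
\]
In the other direction, $\rho_m\le\sigma\sqrt{p/(nk)}$. Enlarging $\sigma$ to $\sigma\sqrt\Lambda\le B$ and using \eqref{eq:plain} gives $\sqrt k\,\rho_m\lesssim\Em\lesssim\sigma\sqrt{\Lambda kL/n}$. This proves the displayed inequalities.

The minimax lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $b$ be the largest odd integer not exceeding $L\vee3$. Let $\tilde\mu$ be the coordinatewise median of the means of $b$ disjoint blocks of size $\lfloor n/b\rfloor$. Chebyshev's inequality and a union bound give
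\[
\Pb\big(|\tilde\mu(j)-\mu(j)|>u\sigma\sqrt{2b/n}\big)\le2^bu^{-b-1},\qquad u>0 .
\]
Hence $\tilde\mu(j)-\mu(j)$ has $L_b$ norm $\lesssim\sigma\sqrt{b/n}$. As $\|x\|\le k^{1/2-1/b}\|x\|_b$ and $b\asymp L$, it follows that
\[
\Eb\|\tilde\mu-\mu\|\lesssim\sigma\sqrt{kL/n}\lesssim\sqrt k\,\rho_m .
\]
Among the averages that omit at most $m$ observations, select one nearest to $\tilde\mu$. Its risk is at most $\Em+2\Eb\|\tilde\mu-\mu\|$.
\end{proof}

\section{Auxiliary Lemmas}
In this appendix, $\varepsilon_i$ are independent Rademacher variables and $g$ is a standard Gaussian vector in $\R^n$. We use the contraction inequality in the form given by \citet[Lemma 5]{MZ}: if $F,f_1,\dots,f_n$ are bounded functions of $u$ and each $\psi_i:\R\to\R$ is $c$-Lipschitz, then
\begin{equation}\label{eq:contraction}
\Eb\sup_u\Big\{F(u)+\sum_i\varepsilon_i\psi_i(f_i(u))\Big\}\le\Eb\sup_u\Big\{F(u)+c\sum_i\varepsilon_if_i(u)\Big\}.
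\end{equation}

The first lemma is a standard truncation bound. It differs from the one in \citet{Chang} in that large observations are deleted and the bias is controlled through the variance.

\begin{lemma}\label{lem:truncation}
Let $\tau,s>0$ and $\nu=n(B/\tau)^q$. Put $\bar\nu=1$ if $\nu\le m/2$, and $\bar\nu=\nu$ otherwise. Then
\[
\Em\le2\sqrt k\,\Big\{\sigma\sqrt{\frac\nu n}+\frac{2\tau L}{ns}+\frac{\sigma^2se^s}{4\tau}+\frac{\tau\bar\nu}n\Big\}.
\]
\end{lemma}

\begin{proof}
Let $J=\{i:M_i>\tau\}$, so that $\Eb|J|\le\nu$. Let $I$ consist of the $m\wedge|J|$ indices in $J$ with the largest $M_i$. With $S=\sum_{i\notin J}X_i$,
\[
\sum_{i\notin I}X_i=\Eb S+(S-\Eb S)+\sum_{i\in J\setminus I}X_i .
\]
By centering and the Cauchy--Schwarz inequality, $|\Eb S(j)|\le\sigma\sqrt{n\nu}$.

For $\lambda=s/(2\tau)$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $\Eb\cosh(\lambda(S(j)-\Eb S(j)))\le\exp(n\sigma^2\lambda^2e^s/2)$. Since $x\mapsto\cosh\sqrt x$ is convex,
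\[
\cosh\Big(\frac{\lambda\,\Eb\|S-\Eb S\|}{\sqrt k}\Big)\le\frac pk\exp(n\sigma^2\lambda^2e^s/2).
\]
Thus $\Eb\|S-\Eb S\|\le\sqrt k\,(L/\lambda+n\sigma^2\lambda e^s/2)$.

Finally, $K_i=|J\setminus\{i\}|$ is independent of $X_i$, and the choice of $I$ gives
\[
\Eb\sum_{i\in J\setminus I}M_i\le\sum_i\Eb[M_i\one\{M_i>\tau\}]\ \Eb\Big(1-\frac m{K_i+1}\Big)_+ .
\]
The first factors sum to at most $\tau\nu$. Each second factor is at most $1$. If $\nu\le m/2$, it is at most $\Eb e^{K_i-m}/m\le e^{(e-1)\nu-m}/m\le1/m$. So the last display is at most $\tau\bar\nu$. Add the three bounds and use $n-|I|\ge n/2$.
\end{proof}

For the remaining lemmas, fix $2<r<\infty$ and put $\alpha=1/2-1/r$ and $\kappa=\min\{L,1/\alpha\}$. Let $\Bc$ be the unit ball dual to $\|\cdot\|$, that is, the convex hull of the $k$-sparse Euclidean unit vectors.

The next lemma is the main estimate. Its proof regularizes a maximum over the simplex by $\sum_jv_j^{1-\alpha}$, a device used by \citet{ALO} for sparsification and by \citet{PV} for discrepancy. Here the curvature of the regularizer is combined with that of a smoothed $\ell_1$ penalty through a trace inequality.

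\begin{lemma}\label{lem:gaussian}
For $x_1,\dots,x_n\in\R^p$ and $0<\delta\le1$,
\[
\Eb\sup_{u\in\Bc}\sum_{i=1}^n\big\{g_i\langle u,x_i\rangle-\delta|\langle u,x_i\rangle|\big\}
\le45\sqrt{k\kappa}\,(p/\delta^2)^\alpha\,\mathsf M_r(x).
\]
\end{lemma}

\begin{proof}
Assume $\mathsf M_r(x)=1$. Let $A$ be the $n\times2p$ matrix with rows $(x_i,-x_i)$, and let $\Delta$ be the probability simplex in $\R^{2p}$. Every $u\in\Bc$ has $\|u\|_1\le\sqrt k$ and $\|u\|_2\le1$. Adding a nonnegative constant vector to $(u_+,u_-)/\sqrt k$ therefore produces $v^0\in\Delta$ with
\[
\sqrt k\,(Av^0)_i=\langle u,x_i\rangle,\qquad k\|v^0\|_2^2\le(1+2^{-1/2})^2\le3 .
\]

\emph{Step 1: regularization.} Put
\[
R=\sqrt\kappa\,(7p/\delta^2)^\alpha,\qquad h=\delta R/p,\qquad\lambda=(49p/\delta^4)^\alpha/R,
\]
and define
\[
\phi(t)=\delta\{|t|-h\log(1+|t|/h)\},\qquad
\Psi(v)=\frac\lambda{\alpha(1-\alpha)}\sum_jv_j^{1-\alpha}-Rk\|v\|_2^2 .
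\]
The function $\phi$ is $C^2$, with $0\le\phi(t)\le\delta|t|$ and $1/\phi''(t)=(R/p)(1+|t|/h)^2$. Jensen's inequality gives $\|v\|_2^{-2\alpha}\le\sum_jv_j^{1-\alpha}\le(2p)^\alpha$ on $\Delta$. Hence, for $v\in\Delta$ and $v^0$ as above,
\begin{align*}
\Psi(v)-\Psi(v^0)&\le\frac{2\lambda}\alpha\{(2p)^\alpha-(k/3)^\alpha\}+3R\\
&\le2\lambda(2p)^\alpha\min\{1/\alpha,\log(6p/k)\}+3R\le9\lambda p^\alpha\kappa+3R=12R .
\end{align*}
Let $v=v(g)$ maximize the strictly concave function $\langle g,Av\rangle-\sum_i\phi((Av)_i)+\Psi(v)$ on $\Delta$. Put $t=Av$ and $U=\sum_i\phi(t_i)$. Comparing $v$ with $v^0$ shows that the supremum in the lemma is at most
\begin{equation}\label{eq:regularized}
\sqrt k\,\{\langle g,t\rangle-U+12R\}.
\end{equation}

\emph{Step 2: integration by parts.} The derivative of $v_j^{1-\alpha}$ is infinite at zero, so all $v_j$ are positive. Define
\[
\Phi=\diag(\phi''(t_i)),\qquad H=\lambda\diag(v_j^{-1-\alpha}),\qquad Z=A(A^\top\Phi A+H)^{-1}A^\top .
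\]
The negative Hessian of the objective is $H'=A^\top\Phi A+H+2Rk\,\mathrm{Id}$. Let the columns of $Q$ form a basis of the hyperplane $\one^\perp$. By the implicit function theorem, $g\mapsto t$ is $C^1$, with Jacobian
\[
AQ(Q^\top H'Q)^{-1}Q^\top A^\top\preceq A(H')^{-1}A^\top\preceq Z .
\]
Moreover,
\begin{equation}\label{eq:order}
0\preceq Z\preceq\Phi^{-1},\qquad Z\preceq AH^{-1}A^\top\preceq\lambda^{-1}AA^\top,\qquad\operatorname{rank}Z\le p .
\end{equation}
Both $t$ and its Jacobian are bounded, so Gaussian integration by parts gives $\Eb\langle g,t\rangle\le\Eb\tr Z$.

\emph{Step 3: the trace.} Let $J=\{i:|t_i|>h\}$ and $a_i=1/\phi''(t_i)$. By \eqref{eq:order}, $\sum_iZ_{ii}/a_i=\tr(\Phi^{1/2}Z\Phi^{1/2})\le p$. Since $a_i\le4R/p$ for $i\notin J$,
\begin{equation}\label{eq:small}
\sum_{i\notin J}Z_{ii}\le4R .
\end{equation}
Let $Z_J$ be the principal submatrix of $Z$ on $J$, and let $A_J$ consist of the rows of $A$ in $J$. Put $E=\diag(a_i)_{i\in J}$ and $G=E^{\alpha/2}A_JH^{-1/2}$. From $Z_J\preceq E$ and the operator monotonicity of $x\mapsto x^\alpha$,
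\[
Z_J^{1+\alpha}\preceq Z_J^{1/2}E^\alpha Z_J^{1/2}.
\]
The right side has the same eigenvalues as $E^{\alpha/2}Z_JE^{\alpha/2}$, and $E^{\alpha/2}Z_JE^{\alpha/2}\preceq GG^\top$ by \eqref{eq:order}. Monotonicity of eigenvalues and concavity of $x\mapsto x^{1/(1+\alpha)}$ now give
\begin{equation}\label{eq:trace}
\tr Z_J\le\tr\big[(G^\top G)^{\frac1{1+\alpha}}\big]\le\sum_j\big[(G^\top G)_{jj}\big]^{\frac1{1+\alpha}}
=\sum_jv_j\Big(\frac1\lambda\sum_{i\in J}a_i^\alpha A_{ij}^2\Big)^{\frac1{1+\alpha}} .
\end{equation}
For $s\ge1$ one has $1+s\le7\{s-\log(1+s)\}$. So $a_i\le(49pR/\delta^4)(\phi(t_i)/R)^2$ for $i\in J$. Since $2\alpha+2/r=1$, H\"older's inequality yields
\[
\frac1\lambda\sum_{i\in J}a_i^\alpha A_{ij}^2\le R^{1+\alpha}\sum_i(\phi(t_i)/R)^{2\alpha}A_{ij}^2\le R^{1+\alpha}(U/R)^{2\alpha}.
\]
By \eqref{eq:trace}, $\tr Z_J\le R(U/R)^{2\alpha/(1+\alpha)}\le R+U$. With \eqref{eq:small} and Step 2, this gives $\Eb(\langle g,t\rangle-U)\le5R$. The expectation of \eqref{eq:regularized} is therefore at most $17\sqrt kR$, and $17\sqrt7<45$.
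\end{proof}

The next lemma transfers this estimate to arbitrary centered vectors. Its first step is the duality for weights in a box, which also appears in positive quadrature \citep{NSU}. Its second step adapts the offset symmetrization of \citet{LRS} from a quadratic offset to an absolute value.

\begin{lemma}\label{lem:correction}
Let $(X_i,\beta_i)\in\R^p\times\{0,1\}$ be independent pairs with $\Eb X_i=0$. Suppose that $0<\delta\le1$ and that $\Eb\beta_i|\langle u,X_i\rangle|\ge\delta\,\Eb|\langle u,X_i\rangle|$ for all $i$ and $u$. Then
\[
\Eb\min_{z:\,|z_i|\le\beta_i}\Big\|\sum_i(1+z_i)X_i\Big\|\lesssim\sqrt{k\kappa}\,(p/\delta^2)^\alpha\,\Eb\,\mathsf M_r(X).
\]
\end{lemma}

\begin{proof}
Write $f_i=\langle u,X_i\rangle$. By the minimax theorem, the minimum equals $\sup_{u\in\Bc}\sum_i(f_i-\beta_i|f_i|)$. The variable $F_i=f_i-(\beta_i-\delta/2)|f_i|$ satisfies $\Eb F_i\le-\frac\delta2\Eb|f_i|$, so
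\[
f_i-\beta_i|f_i|\le F_i-\Eb F_i-\tfrac\delta2\big(|f_i|+\Eb|f_i|\big).
\]
By Jensen's inequality, we may replace $\Eb F_i$ and $\Eb|f_i|$ by the values $F_i'$ and $|f_i'|$ computed from an independent copy of the $i$th pair. Exchanging a pair with its copy changes the sign of $F_i-F_i'$ and preserves $|f_i|+|f_i'|$. The expected minimum is therefore at most
\[
2\,\Eb\sup_{u\in\Bc}\sum_i\big(\varepsilon_iF_i-\tfrac\delta2|f_i|\big).
\]
Given $\beta_i$, the variable $F_i$ is a $2$-Lipschitz function of $f_i$, and $2\le3\,\Eb|g_1|$. Apply \eqref{eq:contraction} conditionally, with $c=3\,\Eb|g_1|$. Then apply Jensen's inequality with $g_i=\varepsilon_i|g_i|$. This bounds the last display by
\[
6\,\Eb\sup_{u\in\Bc}\sum_i\big(g_if_i-\tfrac\delta6|f_i|\big),
\]
and Lemma~\ref{lem:gaussian} completes the proof.
\end{proof}

The last lemma follows the partial coloring scheme of \citet{Spencer}, with Lemma~\ref{lem:correction} supplying each step.

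\begin{lemma}\label{lem:rounding}
Let $x_1,\dots,x_n\in\R^p$ and $w\in[0,1]^n$. There is $\chi\in\{0,1\}^n$ that agrees with $w$ at every integer entry of $w$ and satisfies
\[
\Big\|\sum_i(\chi_i-w_i)x_i\Big\|\lesssim\sqrt{k\kappa}\,p^\alpha\,\mathsf M_r(x).
\]
\end{lemma}

\begin{proof}
Let $J=\{i:0<w_i<1\}$. If $|J|>p$, the vectors $(x_i)_{i\in J}$ are linearly dependent. We can then move $(w_i)_{i\in J}$, keeping $\sum_iw_ix_i$ fixed, until another entry becomes an integer. So we may assume $|J|\le p$.

Let $\eta=e^{-1/\alpha}/4$ and $b_i=w_i\wedge(1-w_i)$. Independently for $i\in J$, draw a Bernoulli variable $\beta_i$ with mean $\eta$. If $\beta_i=0$, let $w_i+\zeta_i$ be Bernoulli with mean $w_i$. If $\beta_i=1$, let $\zeta_i=\pm b_i/2$ with equal probabilities. Then
\[
\Eb\zeta_i=0,\qquad\Eb|\zeta_i|\le2b_i,\qquad\Eb\beta_i|\zeta_i|=\eta b_i/2 .
\]
Apply Lemma~\ref{lem:correction} to $(\zeta_ix_i,\beta_i)_{i\in J}$, with $\delta=\eta/4$ and with the exponent $r'$ given by $1/2-1/r'=\alpha/2$. Here $\delta^{-\alpha}\le4e$, and H\"older's inequality gives $\mathsf M_{r'}((\zeta_ix_i)_{i\in J})\le|J|^{\alpha/2}\mathsf M_r(x)$. By Markov's inequality, applied twice, there are an outcome and numbers $z_i$ with $|z_i|\le\beta_i$ such that
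\[
\sum_{i\in J}\beta_i\le e^{-1/\alpha}|J|,\qquad
\Big\|\sum_{i\in J}(1+z_i)\zeta_ix_i\Big\|\lesssim\sqrt{k\kappa}\,(p|J|)^{\alpha/2}\,\mathsf M_r(x).
\]
Replace $w_i$ by $w_i+(1+z_i)\zeta_i$ for $i\in J$. The new entry lies in $[0,1]$, and it is an integer if $\beta_i=0$. Thus $|J|^{\alpha/2}$ is multiplied by at most $e^{-1/2}$. Repeat until $J$ is empty. The errors are bounded by a geometric series with ratio $e^{-1/2}$, whose first term is $\lesssim\sqrt{k\kappa}\,p^\alpha\mathsf M_r(x)$.
\end{proof}

\end{document}
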